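# Easy and hard criteria of efficiency for valid region prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian region predictor is efficient when its prior is right. Transductive Confidence Machine (TCM) and other valid predictors keep their error probability even when the prior is wrong. This paper finds the worst-case price of that guarantee over $N$ trials. The result covers all exchangeable distributions and every monotone criterion of efficiency on a finite label space. Only three rates occur: $0$, $N^{1/2}$ (up to a factor $\log^2 N$), and $N^{2/3}$. An explicit property of the criterion decides which one applies. All submodular criteria, and all criteria in general position, avoid the rate $N^{2/3}$. A criterion that depends only on the number of labels in the region avoids it if and only if it is concave.

## 1 Region predictors

Examples $z_n=(x_n,y_n)$ arrive one at a time. The objects $x_n$ belong to an infinite standard Borel space $\mathbf X$, and the labels $y_n$ to a set $\mathbf Y$ with $K\ge2$ elements. We write $\mathbf Z:=\mathbf X\times\mathbf Y$. A *criterion of efficiency* is a function $\ell:2^{\mathbf Y}\to[0,1]$ such that $\ell(\emptyset)=0$ and $\ell(A)\le\ell(B)$ whenever $A\subseteq B$. The protocol is:

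> FOR $n=1,\dots,N$:
> - Predictor sees the *context* $(z_1,\dots,z_{n-1},x_n)$.
> - Predictor chooses, possibly at random, a region $\Gamma_n\subseteq\mathbf Y$ and suffers the *loss* $\ell(\Gamma_n)$.
> - The label $y_n$ is disclosed, and $\mathrm{err}_n:=\mathbf 1\{y_n\notin\Gamma_n\}$.

Vovk [11] counts uncertain predictions, which corresponds to $\ell(A)=\mathbf 1\{|A|>1\}$. Most later work uses the size $|A|/K$. Other criteria are studied in [1, 14, 15].

A *rule* for trial $n$ is a Markov kernel from contexts to regions. Let $\bar e(z_1,\dots,z_n)$ be its probability of error, averaged over the $n!$ orderings of the examples. The rule is *valid* at significance level $\delta$ if $\bar e\le\delta$ everywhere. Equivalently, it errs with probability at most $\delta$ under every exchangeable distribution on $\mathbf Z^n$. Every TCM (conformal predictor) is valid, whether randomised or not, and so are its data-splitting variants.

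Valid rules can always be given the full guarantee of randomised TCM. First average the rule over the orderings of the past examples. Then delete each label with probability $(\delta-\bar e)/(1-\bar e)$, where $\bar e$ is evaluated at that label. Neither step increases the expected loss under an exchangeable distribution, and afterwards $\bar e\equiv\delta$. As in [12], the errors at different trials are then independent, since later errors depend on $z_1,\dots,z_n$ only through their bag.

## 2 The price of validity

The *success curve* of a distribution $P$ in $\mathbf Z$ maps $\delta$ to the least expected loss of a randomised map from objects to regions whose probability of error under $P$ is at most $\delta$. For uncertain predictions this is the curve introduced in [11].

Let $Q$ be an exchangeable distribution in $\mathbf Z^\infty$, that is, a Bayesian model with an arbitrary prior. Expectations are with respect to $Q$. Let $\mathbf S_n$ be the success curve of the conditional distribution of $z_n$ given $z_1,\dots,z_{n-1}$. A Bayesian who trusts $Q$ suffers the expected loss $\mathbb E\,\mathbf S_n(\delta)$ at trial $n$. Let $\mathbf V_n(\delta)$ be the infimum of $\mathbb E\,\ell(\Gamma_n)$ over the rules valid at level $\delta$.

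We allow the required confidence to grow as data accumulate. The *price of validity* is

$$\mathrm{Price}_N(\delta):=\sup_Q\ \sup_{1\ge\delta_1\ge\dots\ge\delta_N\ge\delta}\ \sum_{n=1}^N\bigl(\mathbf V_n(\delta_n)-\mathbb E\,\mathbf S_n(\delta_n)\bigr).\tag{1}$$

Constant levels are considered in §4.

The main theorem of [11] says that validity is asymptotically free when $Q=P^\infty$ and uncertain predictions are counted. That paper asks for inequalities that hold for finitely many trials, for results about all exchangeable distributions, and for other criteria such as width.

Later work has answered parts of this. Vovk [13] removed the need to know $P$, without a rate. Burnaev and Vovk [3] compared conformal and Bayesian intervals for Gaussian ridge regression. Lei et al. [6] compared conformal intervals with oracles under stability assumptions. For the size criterion, Hoff [5] showed that the TCM based on the posterior predictive density is Bayes-optimal among procedures with the same coverage; see also [10]. Criteria of efficiency are classified in [14] by their optimal strangeness measures when $P$ is known. None of these works gives a rate for (1).

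## 3 Easy and hard criteria

Let $v$ be a vector of non-negative weights on $\mathbf Y$. The *cost* of a region $A$ under $v$ is

$$\ell(A)+v(\mathbf Y\setminus A),$$

and $A$ is *$v$-optimal* if its cost is minimal. If the label has distribution $q$ and an error is charged $\lambda$, the best regions are the $\lambda q$-optimal ones.

A *tie* for $\ell$ consists of a distribution $q$ in $\mathbf Y$, regions $A$ and $B$ with $q(A\triangle B)>0$, and a non-empty open interval $J\subseteq(0,\infty)$, such that $A$ and $B$ are both $\lambda q$-optimal for **every** $\lambda\in J$. Their costs then coincide as functions of $\lambda$, so $\ell(A)=\ell(B)$ and $q(A)=q(B)$.

We call a criterion

- *trivial* if it is constant on non-empty regions;
- *hard* if it has a tie;
- *easy* if it is neither trivial nor hard.

A trivial criterion has no tie, by Corollary 1 below.

**Theorem 1** *For every criterion $\ell$ and every sufficiently small $\delta>0$ there are constants $c,C>0$ such that, for all large $N$,*

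$$\begin{aligned}
&\mathrm{Price}_N(\delta)=0&&\text{if $\ell$ is trivial,}\\
c\,N^{1/2}\le{}&\mathrm{Price}_N(\delta)\le C\,N^{1/2}\log^2N&&\text{if $\ell$ is easy,}\\
c\,N^{2/3}\le{}&\mathrm{Price}_N(\delta)\le C\,N^{2/3}&&\text{if $\ell$ is hard.}
\end{aligned}$$

*The upper bounds hold for every $\delta\in(0,1)$.*

The constants depend only on $\ell$ and $\delta$. Nothing is assumed about the dimension, smoothness or stability of the model. The lower bound $cN^{1/2}$ already holds for a known $P$. Thus, for an easy criterion, passing from a known distribution to an arbitrary prior raises the worst-case price by at most a logarithmic factor. For a hard criterion it raises the exponent.

The statement has the same form as the classification of partial monitoring games [2], which suggested our terminology. The two proofs are different.

Here is the reason why ties matter. A valid rule must control its frequency of errors in every bag of examples, so it pays for the fluctuations of the leave-one-out error count. These can be large when the posterior hovers where the optimal region changes. Without a tie, such a change can also be produced by moving $\lambda$. Integrating the error over $\lambda$ then gives a Lipschitz function of the posterior, and the posterior, being a bounded martingale, is stable on average. At a tie the discontinuity is present for a whole interval of $\lambda$, and integration does not remove it.

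## 4 Constant significance level

Let $\mathrm{Price}^{=}_N(\delta)$ be defined as in (1), but with all $\delta_n=\delta$. A tie $(q,A,B,J)$ is *adjustable* if there are $\lambda\in J$ and a distribution $q'$ such that no $\lambda q'$-optimal region has loss $\ell(A)$.

**Theorem 2** *Theorem 1 remains true for $\mathrm{Price}^{=}_N(\delta)$ if $\ell$ is trivial, is easy, or has an adjustable tie.*

The next two corollaries place the usual criteria.

**Corollary 1** *A criterion has no tie if it is submodular, that is, if $\ell(A\cup B)+\ell(A\cap B)\le\ell(A)+\ell(B)$ for all $A,B$. It also has no tie if it takes different values on any two regions neither of which contains the other.*

**Corollary 2** *Let $\ell(A)=\varphi(|A|)$. Then $\ell$ is hard if and only if $\varphi$ is not concave on $\{0,\dots,K\}$. If $K\ge3$, every such hard criterion has an adjustable tie. So does the width $(\max A-\min A)/(\max\mathbf Y-\min\mathbf Y)$ when $\mathbf Y\subseteq\mathbb R$ and $K\ge3$.*

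For $K\ge3$ and a small constant level, we obtain the following exponents of $N$ (each criterion is rescaled to $[0,1]$).

| Criterion | Exponent |
|---|---|
| Number of labels, or its square root | $1/2$ |
| Any non-trivial submodular size, as in [1] | $1/2$ |
| Uncertain predictions [11] | $2/3$ |
| Number of labels in excess of one [14] | $2/3$ |
| Uncertain predictions plus a multiple of size [15] | $2/3$ |
| Width | $2/3$ |

The number of labels and the number in excess of one differ, up to a constant, only in how they treat the empty region. Their prices nevertheless have different exponents.

## 5 Conclusion

For a finite label space, the exponent in the price of validity is now known for every criterion. Several questions remain open.

- The factor $\log^2N$ for easy criteria may be unnecessary.
- At a constant level, we have not classified the hard criteria none of whose ties is adjustable. Uncertain predictions with two labels are an example.
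- Our upper bounds use a minimax theorem, at one level per trial. Efficient algorithms producing nested regions for all levels are still to be found.
- Rules required only to err with probability *at most* $\delta$ under each power distribution form a larger class, to which our lower bounds do not apply.

## References

[1] F. Bach. A convex loss function for set prediction with optimal trade-offs between size and conditional coverage. arXiv:2512.19142, 2025.

[2] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and Cs. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39:967–997, 2014.

[3] E. Burnaev and V. Vovk. Efficiency of conformalized ridge regression. In *Proceedings of COLT*, 2014. arXiv:1404.2083.

[4] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658, 2023.

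[5] P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 29, 2023. arXiv:2105.14045.

[6] J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113:1094–1111, 2018.

[7] W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6:506–514, 1978.

[8] A. Shamir. How to share a secret. *Communications of the ACM*, 22:612–613, 1979.

[9] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[10] R. J. Tibshirani, R. F. Barber, and A. Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.

[11] V. Vovk. Asymptotic optimality of Transductive Confidence Machine. Technical Report CLRC-TR-02-02, Royal Holloway, University of London, 2002.

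[12] V. Vovk. On-line Confidence Machines are well-calibrated. In *Proceedings of FOCS*, 2002.

[13] V. Vovk. A universal well-calibrated algorithm for on-line classification. *Journal of Machine Learning Research*, 5:575–604, 2004.

[14] V. Vovk, I. Nouretdinov, V. Fedorova, I. Petej, and A. Gammerman. Criteria of efficiency for conformal prediction. arXiv:1603.04416, 2016.

[15] T. Wang, Y. Sun, and E. Dobriban. Singleton-optimized conformal prediction. arXiv:2509.24095, 2025.

## Appendix: Proofs

Throughout, $b:=1/\delta$. The letters $c$ and $C$ stand for positive constants that depend only on $\ell$ and $\delta$.

### Properties of optimal regions

Fix an ordering of the regions. Let $a(t,q)$ be $\emptyset$ for $t=0$, the first $tq$-optimal region for $0<t\le b$, and $\mathbf Y$ for $t>b$. If $0\le t<u\le b$, $A=a(t,q)$ and $B=a(u,q)$, comparing costs gives

$$t\,(q(B)-q(A))\le\ell(B)-\ell(A)\le u\,(q(B)-q(A)).\tag{2}$$

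Hence $q(a(t,q))$ and $\ell(a(t,q))$ are non-decreasing in $t$.

Call $\lambda>0$ *ordinary* for $q$ if all $\lambda q$-optimal regions have the same loss. All but finitely many $\lambda$ are ordinary. For an ordinary $\lambda$, the optimal regions also have the same $q$-measure, and all other regions cost strictly more. Consequently, these regions stay $\lambda'q$-optimal for $\lambda'$ near $\lambda$. Moreover, for $v$ near $\lambda q$, every $v$-optimal region is one of them.

**Lemma 1** *If $\ell$ has no tie, there is $C_1\ge1$ with the following properties.*

1. *For all $q$ and all $t,u\in[0,b]$,*
$$q\bigl(a(t,q)\triangle a(u,q)\bigr)\le C_1\,\bigl|q(a(t,q))-q(a(u,q))\bigr|.$$
2. *If $q(y)q'(y)>0$, the set of $t\in[0,b]$ with $y\in a(t,q)\triangle a(t,q')$ has Lebesgue measure at most $C_1\|q-q'\|_1$.*

**Proof** Let $g$ be the smallest gap between distinct values of $\ell$ (or $g:=1$ if $\ell\equiv0$).

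For part 1 use the notation of (2). The case $t=0$ is immediate, so let $t>0$. If $\ell(A)\ne\ell(B)$, then $q(B)-q(A)\ge g/b$, and $C_1\ge b/g$ suffices. If $\ell(A)=\ell(B)$, then $q(A)=q(B)$. Both regions are then optimal at $t$ and at $u$, hence on $[t,u]$. As there is no tie, $q(A\triangle B)=0$.

For part 2, call $t\in(0,b]$ *exceptional* if it fails to be ordinary for some $p$ on the segment $[q,q']$. In that case

$$\frac1t=\frac{p(B)-p(A)}{\ell(B)-\ell(A)}$$

for some regions $A,B$ with different losses. For fixed $A,B$, the right-hand side ranges over an interval of length at most $\|q-q'\|_1/g$. So the exceptional $t$ have measure at most $4^Kb^2\|q-q'\|_1/g$.

Let $t$ be non-exceptional. Every $p\in[q,q']$ has $p(y)>0$, and there is no tie, so the $tp$-optimal regions either all contain $y$ or all omit it. The two alternatives define disjoint closed sets covering the segment. By connectedness, the same alternative holds at $q$ and at $q'$. ∎

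### Reduction to a supermartingale

**Lemma 2** *For each $n$ there is a permutation-invariant measure $M$ on $\mathbf Z^n$, of mass $|M|\le Kb$, such that every rule for trial $n$, valid or not, satisfies*

$$\mathbf V_n(\delta_n)\le\mathbb E\,\ell(\Gamma_n)+\int\mathrm{err}_n\,dM-\delta_n|M|.$$

**Proof** Let $R$ be the product of the $Q$-distribution of the context and the counting measure on the last label. Let $\bar R$ be its symmetrisation, which has mass $K$.

Given any rule, add each label to its region with probability $(\bar e-\delta_n)^+/\bar e$, evaluated at that label (with $0/0:=0$). This probability is a symmetric function of the $n$ examples, so the new rule is valid. The expected loss grows by at most $b\int(\bar e-\delta_n)^+d\bar R$. Therefore

$$\mathbf V_n(\delta_n)\le\min_{\text{rules}}\ \max_f\Bigl(\mathbb E\,\ell(\Gamma_n)+b\int f\,(\mathrm{err}_n-\delta_n)\,d\bar R\Bigr),$$

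where $f$ ranges over symmetric measurable functions $\mathbf Z^n\to[0,1]$.

The functions $f$ form a weakly compact convex subset of $L^2(\bar R)$. The rules form such a subset of the vector-valued $L^2$ space of the context marginal of $\bar R$. That marginal dominates a positive multiple of the $Q$-distribution of the context, so the bracket is affine and weakly continuous in each argument. For such a function on a product of compact convex sets, minimum and maximum can be interchanged [9]. Take $dM:=bf\,d\bar R$ for a maximising $f$. ∎

Let $\mathcal F_j$ be generated by $z_1,\dots,z_j$. Let $q_j$ be the conditional distribution of $y_j$ given its context. All conditional distributions are taken to be regular and symmetric in the past examples. For $t\ge0$ put

$$e_j(t):=\mathbf 1\{y_j\notin a(t,q_j)\},\qquad r_j(t):=\mathbb E(e_j(t)\mid\mathcal F_{j-1}),$$

$$G_j(t):=\int_0^te_j(u)\,du,\qquad\Psi_j(t):=\int_0^tr_j(u)\,du,$$

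$$\Phi_j(t):=\mathbf S_j(\delta_j)+\delta_jt-\Psi_j(t).$$

The minimal cost under $tq$ vanishes at $t=0$ and has derivative $q(\mathbf Y\setminus a(t,q))$ for almost all $t\le b$. So, for $t\le b$,

$$\Psi_j(t)=\mathbb E\bigl(\ell(a(t,q_j))+t\,e_j(t)\mid\mathcal F_{j-1}\bigr),\tag{3}$$

and no rule has a smaller conditional expectation of $\ell(\Gamma_j)+t\,\mathrm{err}_j$. This gives three facts.

- $\Psi_j$ is concave, non-decreasing, $[0,1]$-valued, and constant on $[b,\infty)$.
- $\Phi_j$ is convex and non-negative.
- For each $t$, the sequence $\Psi_j(t)$ is a supermartingale. Indeed, the rule of trial $j$ can be reused at trial $j+1$, and by exchangeability it has the same expected cost given $\mathcal F_{j-1}$.

Fix $n$ and the measure $M$ of Lemma 2. For $j\le n$, let $\Lambda_j$ be the density with respect to $Q$ of the absolutely continuous part of $M$ on $\mathcal F_j$. We choose it symmetric in $z_1,\dots,z_j$. The sequence $(\Lambda_j)$ is a non-negative supermartingale, and the numbers $\eta_j:=\mathbb E\Lambda_{j-1}-\mathbb E\Lambda_j\ge0$ sum to at most $Kb$. Put

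$$W_j:=(\Lambda_j-\Lambda_{j-1})\,e_j(\Lambda_{j-1})-\Phi_j(\Lambda_{j-1})\,\mathbf 1\{\Lambda_{j-1}\le b\}.$$

**Lemma 3** *For every $j\le n$,*

$$\mathbf V_n(\delta_n)\le\mathbb E\,\mathbf S_j(\delta_j)+\mathbb EW_j+\eta_j+Kb\,(\delta_j-\delta_n).$$

**Proof** Both $Q$ and $M$ are permutation-invariant, so Lemma 2 also applies to rules for trial $j$: such a rule simply ignores $n-j$ of the past examples. Use the rule that outputs $a(\Lambda_{j-1},q_j)$, except that it outputs $\mathbf Y$ on a $Q$-null set in $\mathcal F_{j-1}$ carrying the singular part of $M$ on $\mathcal F_{j-1}$.

Off that set $M$ has mass $\mathbb E\Lambda_{j-1}$, of which $\mathbb E\Lambda_j$ is absolutely continuous on $\mathcal F_j$. Hence

$$\int\mathrm{err}_j\,dM\le\mathbb E\bigl(\Lambda_je_j(\Lambda_{j-1})\bigr)+\eta_j.$$

Also $-\delta_n|M|\le-\delta_j\mathbb E\Lambda_{j-1}+Kb(\delta_j-\delta_n)$.

Finally, with $t=\Lambda_{j-1}$, consider the expectation of $\ell(a(t,q_j))+te_j(t)-\delta_jt$ given $\mathcal F_{j-1}$. By (3) it equals $\mathbf S_j(\delta_j)-\Phi_j(t)$ if $t\le b$. If $t>b$, it is at most $1-\delta_jb\le0\le\mathbf S_j(\delta_j)$. ∎

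Choose an integer $m<N$. For $n>m$, average Lemma 3 over $j=n-m+1,\dots,n$. For $n\le m$, use $\mathbf V_n\le1$. Since $(\delta_n)$ is monotone,

$$\sum_{n=1}^N\bigl(\mathbf V_n(\delta_n)-\mathbb E\,\mathbf S_n(\delta_n)\bigr)\le C\Bigl(m+\frac Nm\Bigr)+\langle W\rangle,\tag{4}$$

where

$$\langle W\rangle:=\sum_{n=m+1}^N\frac1m\sum_{j=n-m+1}^n\mathbb EW_j.$$

In such double sums $\Lambda_j$, and hence $W_j$, depends on $n$. The functions $e_j$, $\Psi_j$ and $\Phi_j$ do not.

A *marker* is a sequence $\mu=(\mu_j)$ of $[0,b]$-valued variables with $\mu_j$ measurable with respect to $\mathcal F_{j-1}$. Its *length* is $\mathbb E\sum_{j=2}^N|\mu_j-\mu_{j-1}|$. Its *overshoot* is

$$O_j^\mu:=\begin{cases}(\Lambda_j-\mu_j)^+&\text{if }\Lambda_{j-1}\le\mu_j,\\(\mu_j-\Lambda_j)^+&\text{otherwise.}\end{cases}$$

The discrete form of Tanaka's formula reads

$$O^\mu_j=(\Lambda_j-\mu_j)^+-(\Lambda_{j-1}-\mu_j)^+-\mathbf 1\{\Lambda_{j-1}>\mu_j\}(\Lambda_j-\Lambda_{j-1}).$$

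Sum it over $j=n-m+1,\dots,n$. The first two terms telescope to at most $\Lambda_n$ plus the movement of the marker during these trials. The last term, with its sign, has expectation at most $\eta_j$. Therefore

$$\langle O^\mu\rangle\le2Kb\,\frac Nm+\operatorname{length}(\mu).\tag{5}$$

### The upper bound for all criteria

Place constant markers at $b$ and at all multiples of $m^{-1/2}$ in $[0,b]$. Since $e_j(t)=0$ for $t>b$,

$$W_j\le m^{-1/2}+\sum_\mu O_j^\mu.$$

There are at most $C\sqrt m$ markers. By (4) and (5), the price is at most $C(m+N/\sqrt m)$. Taking $m:=\lceil N^{2/3}\rceil$ gives $CN^{2/3}$.

If $\ell$ is trivial, then $\mathbf V_n(\delta_n)=\mathbf S_n(\delta_n)=(1-\delta_n)\ell(\mathbf Y)$. Both are attained by choosing at random between $\emptyset$ and $\mathbf Y$, so the price is $0$.

### The upper bound for easy criteria

Assume that $\ell$ has no tie. Let $D_j(t)$ be the average of $G_j(t)-\Psi_j(t)$ over the $j$ choices of which of $z_1,\dots,z_j$ is placed last. The next lemma bounds a leave-one-out variance by stability, an idea that goes back to [7].

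**Lemma 4** $\displaystyle\sum_{j=2}^N\mathbb E\sup_{t\ge0}|D_j(t)|\le C\sqrt N\log N.$

**Proof** For an interval $I\subseteq[0,b]$, write $G_j(I)$, $\Psi_j(I)$ and $D_j(I)$ for increments over $I$. Fix $j$ and $I$. For $i\le j$, let $f_i$ be $G_j(I)-\Psi_j(I)$ computed with $z_i$ placed last. For $i\ge j-1$, let $g_i$ be $G_{j-1}(I)-\Psi_{j-1}(I)$ computed with $z_i$ in place of $z_{j-1}$.

Since $\mathbb E(f_j\mid\mathcal F_{j-1})=0$, we have $\mathbb Ef_jg_{j-1}=0$. By symmetry, $\mathbb Ef_{j-1}g_j=0$. The bounded sequence $g_{j-1},g_j,\dots$ is infinite and exchangeable, so $\mathbb Eg_{j-1}g_j\ge0$. Hence

$$\mathbb Ef_{j-1}f_j\le\mathbb E(f_{j-1}-g_{j-1})(f_j-g_j)\le\mathbb E(f_j-g_j)^2.$$

Let $q'_j$ be the conditional distribution of $y_j$ given $\mathcal F_{j-2}$ and $x_j$. Define $G'_j$ like $G_j$, but from $q'_j$. We obtain

$$\mathbb ED_j(I)^2\le\frac{|I|^2}{j}+2\,\mathbb E\bigl(G_j(I)-G'_j(I)\bigr)^2+2\,\mathbb E\bigl(\Psi_j(I)-\Psi_{j-1}(I)\bigr)^2.\tag{6}$$

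Let $I$ range over a partition of $[0,b]$. Almost surely $q_j(y_j)q'_j(y_j)>0$, so part 2 of Lemma 1 gives

$$\sum_I\bigl(G_j(I)-G_j'(I)\bigr)^2\le C_1^2\|q_j-q'_j\|_1^2.$$

The pair $(q'_j,q_j)$ is distributed as terms $j-2$ and $j-1$ of the bounded martingale $i\mapsto Q(y_N\in\cdot\mid\mathcal F_i,x_N)$. Therefore $\sum_j\mathbb E\|q_j-q_j'\|_1^2\le K$.

Next, $X_j:=\Psi_j(I)$ lies in $[0,|I|]$ and is a difference of two $[0,1]$-valued supermartingales. Its conditional drifts thus have expected total absolute value at most $2$. From

$$(X_j-X_{j-1})^2=X_j^2-X_{j-1}^2-2X_{j-1}(X_j-X_{j-1})$$

we get $\sum_j\mathbb E(X_j-X_{j-1})^2\le|I|^2+4|I|$.

So the last two terms of (6), summed over $I$ and $j$, are at most $C$. By the Cauchy–Schwarz inequality,

$$\sum_j\mathbb E\max_I|D_j(I)|\le\sum_j\Bigl(\sum_I\mathbb ED_j(I)^2\Bigr)^{1/2}\le C\sqrt N.$$

Apply this to the dyadic partitions of $[0,b]$ of depths $0,\dots,\lceil\log_2N\rceil$. Up to a remainder of length $b/N$, each $[0,t]\subseteq[0,b]$ is a union of at most one interval from each partition. It remains to note that $D_j$ vanishes at $0$, is 1-Lipschitz, and is constant on $[b,\infty)$. ∎

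Put $\sigma:=N^{-1/2}$. Consider a finite family of markers that includes the constants $0$ and $b$. For $t\in(0,b]$, let $I_j(t)$ be the closed interval from the largest $\mu_j<t$ to the smallest $\mu_j\ge t$. Set $I_j(0):=\{0\}$.

**Lemma 5** *There is such a family of at most $C\log^2N$ markers, each of length at most $C\sqrt N$, for which*

$$C_1\int_{I_j(t)}|r_j(t)-r_j(u)|\,du\le\Phi_j(t)+C_1\sigma\qquad\text{for all }j\le N,\ t\in[0,b].\tag{7}$$

**Proof** *Primary markers.* For each $w=2^k\sigma\le b$, $k\ge0$, the function

$$d_j(t):=\Phi_j(t+w)-\Phi_j(t)=\delta_jw-\Psi_j(t+w)+\Psi_j(t)$$

is non-decreasing in $t$. Let $[L,U]$ be either $[\sigma,2\sigma]$ or $[-2\sigma,-\sigma]$. Starting from $\mu_0:=0$, let $\mu_j$ be the point nearest to $\mu_{j-1}$ in the interval

$$\bigl[\sup\{t\in[0,b]:d_j(t)<L\},\ \inf\{t\in[0,b]:d_j(t)>U\}\bigr],$$

where $\sup\emptyset:=0$ and $\inf\emptyset:=b$. Within $[0,b]$ we then have

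$$d_j\le U\ \text{ to the left of }\mu_j,\qquad d_j\ge L\ \text{ to the right of }\mu_j.\tag{8}$$

The marker passes a point $t$ from left to right only when $d_j(t)<L$, and from right to left only when $d_j(t)>U$. So, for almost every $t$, it passes $t$ at most $2H+2$ times, where $H$ is the number of upcrossings of $[L,U]$ by $j\mapsto d_j(t)$.

This process is bounded by $b$ in absolute value, and its conditional drifts have expected total absolute value at most $b+2$. In Doob's upcrossing argument, the strategy that buys below $L$ and sells above $U$ gains at least $\sigma H-b-\sigma$. Its expected gain is at most $b+2$. Thus $\mathbb EH\le C/\sigma$. Integrating over $t$ shows that the marker has length at most $C/\sigma$.

These $O(\log N)$ markers, together with the constants $0$ and $b$, are the primary ones.

*Secondary markers.* Put $\epsilon:=1/(32C_1)$. For each primary $\mu$, add the markers $\mu\pm\sigma(1+\epsilon)^i$, truncated to $[0,b]$, for $i=0,1,\dots$ until $\sigma(1+\epsilon)^i\ge b$. Their lengths do not exceed that of $\mu$.

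*Proof of (7).* Fix $j$ and $t$, and let $\rho$ be the distance from $t$ to the nearest primary marker. Then $|I_j(t)|\le\max(\sigma,\epsilon\rho)$. If $\epsilon\rho\le\sigma$, (7) is immediate.

Otherwise, put $g(u):=\delta_j-r_j(u)$, a non-decreasing version of $\Phi_j'$ with values in $[-1,1]$. It suffices to prove that

$$\rho\,|g(u)|\le16\max(\Phi_j(t),\sigma)\qquad\text{for }|u-t|\le\rho/4,\tag{9}$$

because the left-hand side of (7) is then at most $32C_1\epsilon\max(\Phi_j(t),\sigma)$. The interval $E:=(t-\rho,t+\rho)$ lies in $[0,b]$ and contains no primary marker. By (8), for each $w$ and each $[L,U]$, either $d_j\le U$ throughout $E$ or $d_j\ge L$ throughout $E$.

Let $\gamma:=g(t+\rho/4)$, and suppose $\gamma\rho>16\sigma$. Choose $w=2^k\sigma$ in $(2\sigma/\gamma,4\sigma/\gamma]$; then $w<\rho/4$. Since $d_j(t+\rho/4)\ge w\gamma>2\sigma$, we have $d_j\ge\sigma$ throughout $E$. At $t-\rho/2$ this gives $g(t-\rho/4)\ge\sigma/w\ge\gamma/4$. Hence

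$$\Phi_j(t)\ge\Phi_j(t-\rho/4)+\gamma\rho/16\ge\gamma\rho/16.$$

Now let $\gamma:=-g(t-\rho/4)$, suppose $\gamma\rho>16\sigma$, and choose $w$ in the same way. Since $d_j(t-\rho/2)<-2\sigma$, we have $d_j\le-\sigma$ throughout $E$. So $g(t+\rho/4)\le-\gamma/4$, and

$$\Phi_j(t)\ge\Phi_j(t+\rho/4)+\gamma\rho/16\ge\gamma\rho/16.$$

As $g$ is monotone, (9) follows. ∎

We can now bound $W_j$. With $t=\Lambda_{j-1}$,

$$(\Lambda_j-t)\,e_j(t)=G_j(\Lambda_j)-G_j(t)+\int_t^{\Lambda_j}\bigl(e_j(t)-e_j(u)\bigr)\,du.\tag{10}$$

Since $\Lambda_j$ is symmetric in $z_1,\dots,z_j$,

$$\mathbb E\bigl(G_j(\Lambda_j)-G_j(\Lambda_{j-1})\bigr)=\mathbb ED_j(\Lambda_j)+\mathbb E\bigl(\Psi_j(\Lambda_j)-\Psi_j(\Lambda_{j-1})\bigr)\le\mathbb E\sup_u|D_j(u)|.$$

The inequality is Jensen's: $\Psi_j$ is $\mathcal F_{j-1}$-measurable, concave and non-decreasing, and $(\Lambda_j)$ is a supermartingale.

If $t>b$, the integral in (10) is at most the overshoot of the marker $b$. If $t\le b$, it is at most

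$$\int_{I_j(t)}|e_j(t)-e_j(u)|\,du+\sum_\mu O^\mu_j.$$

Part 1 of Lemma 1 and the monotonicity of $q(a(u,q))$ in $u$ give

$$\mathbb E\bigl(|e_j(t)-e_j(u)|\bigm|\mathcal F_{j-1}\bigr)\le C_1|r_j(t)-r_j(u)|.$$

The interval $I_j(t)$ is $\mathcal F_{j-1}$-measurable, so we may apply (7). The term $\Phi_j(t)$ in (7) cancels the one in $W_j$, leaving

$$\mathbb EW_j\le\mathbb E\sup_u|D_j(u)|+C_1\sigma+\sum_\mu\mathbb EO_j^\mu.$$

Take $m:=\lceil\sqrt N\rceil$. By (4), (5) and Lemmas 4 and 5, the price is at most $C\sqrt N\log^2N$.

### The lower bound for easy criteria

Both lower bounds use one observation. Let $\Lambda\ge0$ be a bounded symmetric function of $z_1,\dots,z_n$. In a given context, put $v(y):=\Lambda\,q_n(y)$, with $\Lambda$ evaluated at $y_n=y$. Every valid rule has $\mathbb E\Lambda(\mathrm{err}_n-\delta_n)\le0$. So if a rule $\Gamma^*$, with errors $\mathrm{err}^*$, outputs a $v$-optimal region in almost every context, then

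$$\mathbf V_n(\delta_n)\ge\mathbb E\,\ell(\Gamma^*_n)+\mathbb E\Lambda(\mathrm{err}^*_n-\delta_n).\tag{11}$$

Let $\ell$ be easy. Then $\ell(\{y\})<\ell(\mathbf Y)$ for some $y$. Take $q$ with full support such that $q(y)>1/2$ and $3(1-q(y))<\ell(\mathbf Y)-\ell(\{y\})$. Take $\lambda\in(2,3)$ ordinary for $q$. As there is no tie, the $\lambda q$-optimal region $A$ is unique. It contains $y$ and differs from $\mathbf Y$.

Let $P$ have two objects. At the first the label has distribution $q$, and $\Gamma^*:=A$. At the second the label is $y$, and $\Gamma^*:=\{y\}$. For any $\delta\le q(\mathbf Y\setminus A)$, weight the objects so that $\Gamma^*$ errs with probability $\delta$. Put $Q:=P^\infty$ and

$$Z:=\sum_{i\le n}(\mathrm{err}^*_i-\delta),\qquad\Lambda:=\lambda+\theta\operatorname{sign}Z.$$

For a small constant $\theta>0$, the regions $\Gamma^*$ remain $v$-optimal. Since $\mathbf S_n(\delta)\le\mathbb E\,\ell(\Gamma_n^*)$, (11) gives

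$$\mathbf V_n(\delta)-\mathbf S_n(\delta)\ge\theta\,\mathbb E|Z|/n\ge c/\sqrt n.$$

Summing over $n$ proves the bound $c\sqrt N$, at a constant level.

### The lower bound for hard criteria

Parities were used in [4] to separate learning from error estimation at one sample size. Here the difficulty has to persist for all $n\le N$. We arrange this with parities disclosed at random times by secret sharing (cf. [8]).

Let $(q,A,B,J)$ be a tie, and put $p:=q(A\setminus B)=q(B\setminus A)>0$. Choose $\lambda\in J$ such that no two regions with different losses have equal cost under $\lambda q$ or under $\lambda$ times a point mass. This excludes finitely many values. Comparing $A$ with $\emptyset$ shows that $\ell(A)\le\lambda q(A)<\lambda$. Hence $\ell(\{y\})<\lambda$ for all $y\in A\cup B$.

*Kinds.* An individual will have a kind, a hint, a label $y$ and a sign. Kinds 0, 1, 2 have probabilities $\pi_0,\pi_1,\pi_2$. For Theorem 1 we take $\pi_0:=1$.

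- Kind 0: $y$ has distribution $q$, and the hint is $y$. The sign is $s(y):=1$ on $A\setminus B$ and $s(y):=-1$ elsewhere.
- Kind 1: the hint is a fair coin, which selects the distribution of $y$ from a pair $q^-,q^+$ specified later. The sign is $1$.
- Kind 2: $y$ is a fixed element of $A$, the hint is constant, and the sign is $1$.

*The prior.* Put $h:=(c_0/N)^{1/3}$, with $c_0$ a small constant, and $T:=\lfloor1/(8h^2)\rfloor$. Generate $N^4$ independent individuals, and assign each uniformly at random to one of $T$ cells. Give each cell an independent *quorum* $\kappa$, with $\mathbb P(\kappa=k)=h(1-h)^{k-1}$ for $k\ge1$. Every non-empty subset $S$ of a cell receives a message:

- an independent fair sign if $|S|<\kappa$;
- the product of the signs of its members if $|S|=\kappa$;
- the list of their hints if $|S|>\kappa$.

All other non-empty sets of individuals receive a blank message. Encode messages as bit strings of a fixed length. Independently for each $S$, give its members shares that are uniformly random subject to their sum modulo 2 being the message.

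The object of an individual consists of its identity, cell, kind and shares. There are finitely many possible objects, so we may regard them as points of $\mathbf X$. Let $Q$ generate this population and then sample from it uniformly with replacement.

*What a sample shows.* Fix $n\le N$. The event $\mathcal D$ that the first $n$ individuals are distinct is symmetric, is determined by the context, and has probability at least $1-N^{-2}$. Off $\mathcal D$ we set $\Lambda:=0$ and $\Gamma^*:=\emptyset$. We condition on $\mathcal D$ until the final estimate.

The shares determine the messages of all subsets of the sample, and are otherwise independent noise. Call a cell *exposed* if its number of sampled members exceeds its quorum. The messages of an exposed cell disclose the hints of its sampled members and nothing more about their labels.

Consider a non-empty unexposed cell $k$. The messages of proper subsets of its sampled members are noise. Let $\xi_k$ be the message of the whole sampled set, multiplied by the signs of all its members. The geometric distribution is memoryless, so $\mathbb E\xi_k=h$. For the other cells, let $\xi_k$ be auxiliary independent signs with mean $h$. Then $\xi_1,\dots,\xi_T$ are independent with mean $h$. They are also independent of the cell assignments, the exposure pattern, the kinds, the hints and the labels.

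This identifies $q_n$. If the last individual lies in an exposed cell, $q_n$ is the distribution of its label given its kind and hint. If it lies in an unexposed cell and has kind 1 or 2, $q_n$ is the distribution given its kind. In these cases let $\Gamma^*$ be a fixed $\lambda q_n$-optimal region.

In the remaining case it has kind 0 and lies in an unexposed cell $k$. Then $\xi_k=\nu s(y_n)$, where the sign $\nu$ is determined by the context, and

$$q_n(y)\propto q(y)\,(1+h\nu s(y)).$$

Let $\Gamma^*:=A$ if $\nu=1$ and $\Gamma^*:=B$ if $\nu=-1$. Given $\xi_k=1$, this errs exactly when $y_n\notin A\cup B$. Given $\xi_k=-1$, it errs exactly when $y_n\notin A\cap B$. So its conditional probability of error is

$$q(\mathbf Y\setminus A)-p\,\xi_k.\tag{12}$$

*The levels.* Let $\alpha_i$ and $\beta_i$ be the probabilities of error of $\Gamma^*$ for kind $i$ in an unexposed and an exposed cell, respectively. Put $\alpha:=\sum\pi_i\alpha_i$ and $\beta:=\sum\pi_i\beta_i$. We have $\alpha_0=q(\mathbf Y\setminus A)-ph$ and $\beta_0\le q(\mathbf Y\setminus A)-p$, so $\alpha_0-\beta_0\ge p/2$.

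The last individual lies in an unexposed cell with probability $u_n:=(1-h/T)^{n-1}$, which is at least $1/2$ for small $c_0$. Set

$$\delta_n:=\beta+(\alpha-\beta)u_n,$$

the probability of error of $\Gamma^*$. If $\pi_0=1$, this sequence decreases and stays at or above $p/4$. It is therefore allowed in (1) for all $\delta\le p/4$.

For Theorem 2 we make it constant. Adjustability is an open condition on $\lambda$, so we may assume that it holds at our $\lambda$, with some $q'$. Finitely many points divide the segment $[q,q']$ into pieces, on each of which the family of optimal regions is constant. On each piece $\lambda$ is ordinary, since an equality of costs along a piece would extend to $q$. The optimal loss is $\ell(A)$ near $q$ and is different near $q'$. So two adjacent pieces have different optimal losses.

Take $q^-$ in the piece with the smaller loss, at distance $\zeta$ from their common endpoint. Take $q^+$ in the other piece, at distance $3\zeta$. Their average lies in the piece with the larger loss. Disclosing the hint of kind 1 therefore lowers the expected loss by a fixed amount, while it changes the expected minimal cost by $O(\zeta)$. For small $\zeta$ the probability of error must rise: $\beta_1>\alpha_1$.

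Since $\alpha_0>\beta_0$ and $\alpha_2=\beta_2=0$, for every sufficiently small $\delta$ we can choose the $\pi_i$ so that $\alpha=\beta=\delta$, with $\pi_0\ge c$ uniformly in $h\le1/2$. Then $\delta_n\equiv\delta$.

*The multiplier.* Let $\chi$ be $h\sum_k(\xi_k-h)$ truncated to $[-1,1]$. For a small constant $\theta\le\lambda/2$, put

$$\Lambda:=\lambda-\theta\,\mathbb E(\chi\mid z_1,\dots,z_n).$$

The conditional expectation only averages out the auxiliary signs, so $\Lambda$ is symmetric.

We check that $\Gamma^*$ is $v$-optimal. Unless the last individual has kind 0 and lies in an unexposed cell, $\Lambda$ does not depend on $y_n$. Then $v$ is a multiple of $q_n$ close to $\lambda q_n$, and $\lambda$ is ordinary for $q_n$, so $\Gamma^*$ stays optimal.

In the remaining case, let $\Lambda_\pm$ be the values of $\Lambda$ for $\xi_k=\pm1$. Then $0\le\Lambda_--\Lambda_+\le2\theta h$, and so

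$$(1+h)\Lambda_+\ge(1-h)\Lambda_-.$$

Thus $v$ is $q$ multiplied by one of two factors close to $\lambda$, the larger applying where $s(y)=\nu$. The $v$-optimal regions are among the $\lambda q$-optimal ones, which all have the same loss and the same $q$-measure. Among these, $A$ has the most mass in $A\setminus B$, and $B$ has the least. So $A$ is $v$-optimal if $\nu=1$, and $B$ is $v$-optimal if $\nu=-1$.

By Chebyshev's inequality, $|h\sum_{i\ne k}(\xi_i-h)|\le1/2$ with probability at least $1/2$. On this event, changing $\xi_k$ from $-1$ to $1$ increases $\chi$ by $2h$ (for $h\le1/4$). It never decreases $\chi$. Hence $\operatorname{cov}(\chi,\xi_k)\ge h(1-h^2)/2\ge h/4$. By (12) and independence,

$$\mathbb E\Lambda(\mathrm{err}_n^*-\delta_n)=\theta\pi_0p\,u_n\operatorname{cov}(\chi,\xi_1)\ge\theta\pi_0p\,h/8.\tag{13}$$

*The Bayesian loss.* Let $H$ be the number of cells whose quorum is at most their number of members among the first $n-1$ individuals. These are the cells in which the last individual would be exposed. Given $\mathcal F_{n-1}$, the rule $\Gamma^*$ errs with probability

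$$r:=\beta+(\alpha-\beta)\bigl(1-\mathbb E(H\mid\mathcal F_{n-1})/T\bigr),$$

whose mean is $\delta_n$.

Given the cell assignments, $H$ is a sum of independent indicators with total mean at most $hN$. Reassigning one individual changes that mean by at most $h$. By the Efron–Stein inequality, $\operatorname{var}H\le hN+h^2N$. Therefore

$$\mathbb E|r-\delta_n|\le\sqrt{2hN}/T\le23\sqrt{c_0}\,h.$$

Modify $\Gamma^*$ so that it outputs $\mathbf Y$ off $\mathcal D$, and also outputs $\mathbf Y$ with probability $(r-\delta_n)^+/r$ on $\mathcal D$. The modified rule has conditional probability of error at most $\delta_n$. Dropping the conditioning on $\mathcal D$, we get

$$\mathbb E\,\mathbf S_n(\delta_n)\le\mathbb E\,\ell(\Gamma_n^*)+23b\sqrt{c_0}\,h+N^{-2}.$$

Combine this with (11) and (13), and take $c_0$ small enough. For all large $N$ and every $n\le N$,

$$\mathbf V_n(\delta_n)-\mathbb E\,\mathbf S_n(\delta_n)\ge cN^{-1/3}.$$

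Summing over $n$ completes the proofs of Theorems 1 and 2. ∎

### Proof of Corollaries 1 and 2

Suppose $(q,A,B,J)$ is a tie. Then $\ell(A)=\ell(B)$ and $q(A\setminus B)=q(B\setminus A)>0$, which proves the second claim of Corollary 1. If $\ell$ is submodular, the costs of $A\cup B$ and $A\cap B$ add up to at most those of $A$ and $B$. So both are optimal throughout $J$, and they have the same $q$-measure. This contradicts $q(A\triangle B)>0$.

For Corollary 2, a concave $\varphi$ makes $\ell$ submodular. Otherwise put $\Delta_k:=\varphi(k)-\varphi(k-1)$, and take $k$ with $\Delta_k<\Delta_{k+1}$.

Suppose $k\ge2$. Let $q$ give mass $\zeta$ to each of two labels, and spread the rest evenly over $k-1$ others. Take $\lambda\zeta$ near the midpoint of $(\Delta_k,\Delta_{k+1})$. For small $\zeta$ it is optimal to include the $k-1$ heavy labels and either one of the light ones. This is a tie. For uniform $q'$, the only $\lambda q'$-optimal region is $\mathbf Y$, and $\varphi(K)>\varphi(k)$. So the tie is adjustable.

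Suppose $k=1$. The distribution $(1/2,1/2)$ gives a tie between two singletons for $\lambda\in(2\Delta_1,2\Delta_2)$. When $K\ge3$ there are three cases.

1. If $\Delta_1>0$, take $\lambda$ just above $2\Delta_1$ and $q'$ uniform on three labels. Then $\emptyset$ costs less than any singleton.
2. If $\Delta_1=0$ and $\varphi(3)<4\Delta_2/3$, take $\lambda$ just below $2\Delta_2$ and the same $q'$. Then the three labels together cost less than any region of zero loss.
3. If $\Delta_1=0$ and $\varphi(3)\ge4\Delta_2/3$, use instead the tie between two singletons at $q=(0.4,0.4,0.2)$, with $J=(2\Delta_2,2.2\Delta_2)$. For $q'=(1/2,1/2)$, the pair costs less than any region of zero loss.

In each case we have an adjustable tie.

For the width, the uniform distribution on the two extreme labels gives a tie between singletons for $\lambda\in(1,2)$. Some two labels form a region of width at most $1/2$. If $q'$ is uniform on them, that region costs less than any region of zero loss, so this tie is adjustable as well. ∎
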